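\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Mp}[1]{\mathcal{M}_+(#1)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}{Remark}

\title{\LARGE\bf Exact Peak Value-at-Risk of Stochastic Processes\\ using Occupation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

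\begin{abstract}
This paper shows that the maximum over time of the Value-at-Risk (VaR) of a state function along a polynomial stochastic process is the optimal value of a Linear Program (LP) in occupation measures. Earlier programs bound the VaR by a surrogate and let each sample path choose its own terminal time, and either step can leave a gap. The LP given here is exact provided that trajectories almost surely do not graze the absorbing boundary, and its moment relaxations decrease to the true peak VaR. For Stochastic Differential Equations (SDEs) whose noise is transversal to the absorbing boundary, and under a local density condition, the error at order $d$ lies between a constant times $d^{-1}$ and $d^{-1+o(1)}$ in every dimension. The diffusion may be degenerate, and no constraint qualification is needed. Exactness extends to the peak Expected Shortfall (ES), to discrete-time processes, and to Feller processes.
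\end{abstract}

\section{Introduction}

The $\epsilon$-VaR of a random quantity is the highest level that it reaches with probability at least $\epsilon$. Given a stochastic process $x(t)$ and a state function $p$, the `chance-peak' problem of Miller, Tacchi, Sznaier and Jasour \cite{mtsj} asks for the largest $\epsilon$-VaR $P^*$ of $p(x(t))$ over $t\in[0,T]$. Our goal is to compute $P^*$ itself by convex optimization, through upper bounds that converge at a known rate.

The work in \cite{mtsj} replaces the VaR by a tail bound or by the ES. It maximizes this surrogate over the measures of the optimal stopping LP of \cite{cho}, and proves that the moment-Sum-of-Squares (SOS) hierarchy \cite{lasserre} of Semidefinite Programs (SDPs) converges to the resulting value. That value can exceed $P^*$ for two reasons. The surrogate is generally larger than the VaR. In addition, the stopping LP admits path-dependent terminal times, while $P^*$ compares distributions at deterministic times. We remove both gaps.

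Related programs bound the probability of entering an unsafe set \cite{unsafe,loureiro} and expectations at a prescribed time \cite{covella,holtorf}. The mean and ES over a time window of positive length are treated in \cite{window}, where the terminal time is stored as a constant state. We borrow that device, and our time-to-go variable is the difference of the two time variables of \cite{window}. Placing a measure on a decision variable and imposing domination and marginal constraints comes from static chance optimization \cite{jasour} and parametric optimization \cite{joint}. The domination constraint on the distribution of $p$ is taken from \cite{mtsj}.

Convergence of the hierarchy for the exit location of elliptic SDEs is proven in \cite{exit}, and an algebraic rate is given in \cite{rates}. Optimal degree bounds for Putinar's Positivstellensatz were recently obtained in \cite{blomenhofer,zhao}. Those bounds concern polynomials of fixed degree, whereas our auxiliary functions have growing degree. We therefore construct the certificates directly. A path functional of Feynman--Kac type, in which stopping is replaced by large rates as in the penalty method \cite{bensoussan}, yields an SOS identity with smooth terms. We then approximate these terms by polynomials, as is done for static problems in \cite{bach,zhao}, and absorb the residual with the Chebyshev identities of \cite{gribling}. Our lower bound adapts the classical Chebyshev--Markov--Stieltjes argument \cite{szego}.

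The contributions of this paper are:
\begin{itemize}
\item An LP in measures whose value is $P^*$, with SDP bounds $p_d^*\downarrow P^*$ (Theorems \ref{thm:exact} and \ref{thm:feller})
\item A finite-order estimate for polynomial SDEs on arbitrary compact basic semialgebraic sets (Theorem \ref{thm:finite})
\item The sharp exponent $p_d^*-P^*=d^{-1+o(1)}$ on every instance that satisfies a transversality and a density condition (Theorem \ref{thm:rate})
\item An exact LP for the peak ES over deterministic times, with a convergence rate (Theorem \ref{thm:es})
\end{itemize}
To our knowledge, no earlier hierarchy converges to the peak VaR, and no rate was known for a chance-peak program.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:problem} states the problem and exhibits the gap of the earlier programs. Section \ref{sec:lp} poses the LP. Section \ref{sec:moment} proves exactness and the rates. Section \ref{sec:ext} treats the ES and other processes. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:rules}--\ref{app:boundary} prove three technical lemmas.

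\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The integers from $i$ to $j$ are written $i..j$, and $\wedge$ is the minimum. The finite nonnegative Borel measures on $\K$ form the cone $\Mp{\K}$. We write $\inp{v}{\mu}=\int v\,d\mu$, and $F_\#\mu$ is the pushforward of $\mu$ by $F$.

If $\K$ is described by polynomial inequalities $h_i\ge0$, then $Q_d(\K)$ is the set of sums $s_0+\sum_is_ih_i$ with SOS multipliers $s_i$ in which every term has degree at most $2d$. An interval is described by the product of its two affine constraints, and an equality by two inequalities. A Cartesian product is described by the constraints of its factors. In particular $\theta$ and $T-\theta$ belong to $Q_1([0,T])$.

A sequence indexed by $d$ is \emph{negligible} if it is $O(d^{-N})$ for every $N$. For functions this is meant uniformly on the stated set.

\subsection{Value-at-Risk and Expected Shortfall}

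For a bounded random variable $V$ and $\epsilon\in(0,1)$, let $\VaR_\epsilon(V)=\sup\{\lambda\mid\Pb(V\ge\lambda)\ge\epsilon\}$. Then
\begin{equation}
\label{eq:var}
\VaR_\epsilon(V)\ge\lambda\iff\Pb(V\ge\lambda)\ge\epsilon,
\qquad \Pb(V>\VaR_\epsilon(V))\le\epsilon .
\end{equation}
The ES has the two representations \cite{rockafellar,follmer}
\begin{equation}
\label{eq:es}
\ES_\epsilon(V)=\min_\lambda\left\{\lambda+\epsilon^{-1}\E(V-\lambda)_+\right\}
=\max\left\{\inp{q}{\nu}\mid \nu\ge0,\ \inp1\nu=1,\ \epsilon\nu\le\Law(V)\right\},
\end{equation}
where $q$ is the coordinate on $\R$. The minimum is attained at $\lambda=\VaR_\epsilon(V)$.

\subsection{Stochastic Processes}

Until Section \ref{sec:other}, the process is the SDE in $\R^n$
\begin{equation}
\label{eq:sde}
dy=f(y)\,dt+g(y)\,dW,\qquad y(0)\sim\mu_0,
\end{equation}
with generator $\A v=f\cdot\nabla v+\frac12\mathrm{Tr}(gg^T\nabla^2v)$. Time-varying dynamics are included by appending a clock to the state. The state set is $X=\{x\mid h_i(x)\ge0,\ i\in1..m\}$, where $h_1=R^2-\norm{x}_2^2$ and $R>0$. We multiply $f$ and $g$ by a smooth compactly supported function that equals one near $[-R,R]^n$. This leaves the dynamics near $X$ unchanged, and trajectories from any bounded set then remain in a bounded set.

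A subset $J\subseteq1..m$ lists the absorbing faces. The absorption time, the exit time, and the observed value are
\[
\tau=\inf\{t\mid \exists j\in J:\ h_j(y(t))\le0\},\qquad
\tau'=\inf\{t\mid y(t)\notin X\},\qquad V_t=p(y(t\wedge\tau)),
\]
and $x(t)=y(t\wedge\tau)$ is the stopped process. If $J=1..m$ and the $h_i$ are positive in the interior of $X$, then $\tau$ is the first contact with $\partial X$, as in \cite{mtsj}. The choice $J=\emptyset$ describes a process that stays in $X$.

\section{Chance-Peak Problem Statement}
\label{sec:problem}

This section lists the assumptions, states the problem, and shows why a free terminal time is not exact.

\subsection{Assumptions}

Fix $T>0$ and $\epsilon\in(0,1)$. The standing assumptions are:
\begin{itemize}
\item[A1] The functions $h_i$ and $p$ are polynomial, and so are $f$ and $g$ before the cutoff.
\item[A2] The initial distribution $\mu_0$ is a probability measure on $X$.
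\item[A3] Almost surely $\tau\wedge T\le\tau'$. This is automatic when $J=1..m$.
\end{itemize}
Exactness requires one of the following two conditions. Both are automatic when $J=\emptyset$.
\begin{itemize}
\item[A4] (No grazing) Almost surely $\tau\wedge T=\tau'\wedge T$.
\item[A5] (Transversal noise) For each $j\in J$, $g^T\nabla h_j\neq0$ on $X\cap\{h_j=0\}$.
\end{itemize}

\begin{rmk}
Assumption A4 is generic. Let $J=1..m$ and replace each $h_i$ by $h_i+s$ for small $s>0$. The absorption time $\tau_s$ is nondecreasing in $s$, and its right limit is the exit time. Hence A4 holds at each continuity point of $s\mapsto\E[\tau_s\wedge T]$, and so for all but countably many $s$. Section \ref{sec:grazing} shows that exactness can fail when A4 and A5 both fail.
\end{rmk}

\subsection{VaR Problem}

\begin{prob}[{\cite[Problem 3.1]{mtsj}}]
Find $P^*=\sup_{t\in[0,T]}\VaR_\epsilon(V_t)$.
\end{prob}

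\begin{lem}
\label{lem:usc}
The map $(t,\lambda)\mapsto\Pb(V_t\ge\lambda)$ is upper semicontinuous. The times that attain $P^*$ form a nonempty compact set, and $\max_t\Pb(V_t\ge\lambda)<\epsilon$ for each $\lambda>P^*$.
\end{lem}
\begin{proof}
The first claim follows from path continuity and the reverse Fatou lemma. The others follow from the first, from \eqref{eq:var}, and from compactness of $[0,T]$.
\end{proof}

\subsection{The Gap of a Free Terminal Time}

The programs of \cite{mtsj} maximize the ES, or a tail bound $\E V+r\sqrt{\mathrm{Var}\,V}$ with fixed $r\ge0$, over all terminal measures that satisfy Dynkin's formula.

\begin{prop}
\label{prop:gap}
For each $\beta>0$ there is an instance with $V_t\in[0,1]$ and no boundary contact, in which the suprema over $t\in[0,T]$ of the VaR, the ES and the tail bound are at most $\beta$, while both measure programs of \cite{mtsj} have value at least $1$.
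\end{prop}
\begin{proof}
Let $X$ be the disc of radius $2$, $f=(-x_2,x_1)$, $g=0$ and $T=2\pi$. Let $\mu_0$ be uniform on the unit circle and $p=((1+x_1)/2)^k$. The law of $V_t$ does not depend on $t$, and $\E V_t^2\le\E V_t\to0$ as $k\to\infty$. The three suprema therefore tend to zero. Now stop each trajectory at its first visit to $(1,0)$. The resulting measures satisfy Dynkin's formula, and the terminal value of $p$ is identically $1$.
\end{proof}

The upper bounds of \cite{mtsj} remain valid. The equalities in its Corollary 1 and Theorem 5.5, however, must be read with randomized stopping times in place of deterministic times.

\section{VaR Program}
\label{sec:lp}

This section formulates an LP in measures whose objective is the VaR itself.

\subsection{Measure Program}

We add two states. The time-to-go $\theta$ obeys $\dot\theta=-1$, and a trajectory ends when $\theta=0$ or when it is absorbed. The \emph{initial} value of $\theta$ is free but independent of $x(0)$, so the duration cannot react to the sample path. The second state $z$ is constant and holds a candidate value of the VaR. The augmented generator is $\Lie=\A-\partial_\theta$.

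Let $I$ be a compact interval of length $|I|>0$ that contains $p([-R,R]^n)$. The support sets are
\begin{align*}
K&=I\times[0,T]\times X, & K_j&=K\cap\{h_j=0\}\quad(j\in J),\\
K_0&=I\times\{0\}\times X, & S&=\{(z,q)\in I^2\mid q-z\ge0\}.
\end{align*}
We identify $K_0$ with $I\times X$ by substituting $\theta=0$. The variables are
\[
\eta\in\Mp{I\times[0,T]},\quad \mu\in\Mp K,\quad \mu^j\in\Mp{K_j}\ \ (j\in\{0\}\cup J),\quad \nu\in\Mp S,\quad\hat\nu\in\Mp{I^2}.
\]
With $\mu_\tau=\sum_j\mu^j$, the program is
\begin{subequations}
\label{eq:lp}
\begin{align}
p^*=\sup\ &\inp z\eta\\
&\inp v{\mu_\tau}=\inp v{\eta\otimes\mu_0}+\inp{\Lie v}\mu&&\forall v\in\R[z,\theta,x]\label{eq:flow}\\
&\epsilon\inp w\nu+\inp w{\hat\nu}=\inp{w(z,p(x))}{\mu_\tau}&&\forall w\in\R[z,q]\label{eq:dom}\\
&\inp\sigma\nu=\inp\sigma\eta&&\forall\sigma\in\R[z]\label{eq:marg}\\
&\inp1\eta=1.
\end{align}
\end{subequations}
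Constraints \eqref{eq:dom} and \eqref{eq:marg} say that, conditionally on $z$, the terminal value of $p$ reaches $z$ with probability at least $\epsilon$.

\begin{thm}
\label{thm:upper}
Under A1--A3, $p^*\ge P^*$.
\end{thm}
\begin{proof}
Fix $t\in[0,T]$, and let $z=\VaR_\epsilon(V_t)$ and $\psi=\Law(V_t)$. Take $\eta=\delta_{(z,t)}$. Let $\mu$ be the expected occupation measure of $s\mapsto(z,t-s,y(s))$ on $[0,t\wedge\tau]$, and let $\mu_\tau$ be the law of its endpoint. By A3 these measures are carried by $K$ and by $\bigcup_jK_j$. Dynkin's formula gives \eqref{eq:flow}. Since $\psi([z,\infty))\ge\epsilon$, the measures
\begin{equation}
\label{eq:nu}
\nu=\delta_z\otimes\frac{\psi|_{[z,\infty)}}{\psi([z,\infty))},\qquad\hat\nu=\delta_z\otimes\psi-\epsilon\nu
\end{equation}
are nonnegative. They complete a feasible point of value $z$.
\end{proof}

\subsection{Function Program}

The dual program minimizes $\gamma\in\R$ over functions $v(z,\theta,x)$, $w(z,q)$ and $\sigma(z)$ such that
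\begin{subequations}
\label{eq:dual}
\begin{align}
-\Lie v&\ge0&&\text{on }K\label{eq:d1}\\
v-w(z,p(x))&\ge0&&\text{on }K_j,\quad j\in\{0\}\cup J\label{eq:d2}\\
w&\ge0&&\text{on }I^2\label{eq:d3}\\
w-\sigma&\ge0&&\text{on }S\label{eq:d4}\\
\gamma-z+\epsilon\sigma-\inp{v(z,\theta,\cdot)}{\mu_0}&\ge0&&\text{on }I\times[0,T].\label{eq:d5}
\end{align}
\end{subequations}
Weak duality follows from the chain
\begin{equation}
\label{eq:chain}
\gamma-\inp z\eta+\epsilon\inp\sigma\eta\ge\inp v{\eta\otimes\mu_0}\ge\inp v{\mu_\tau}\ge\inp{w(z,p)}{\mu_\tau}\ge\epsilon\inp w\nu\ge\epsilon\inp\sigma\eta .
\end{equation}

\section{Finite Moment Program}
\label{sec:moment}

This section truncates \eqref{eq:lp} and constructs a nearly optimal dual solution at every large order. The construction yields both exactness and the rates.

\subsection{VaR Moment Program}

\begin{prob}
\label{prob:sdp}
Replace each measure of \eqref{eq:lp}, with support set $\K$, by a linear functional on polynomials of degree at most $2d$ that is nonnegative on $Q_d(\K)$. Impose \eqref{eq:flow}--\eqref{eq:marg} only for \emph{admissible} test polynomials, namely those for which all integrands have degree at most $2d$. Let $p_d^*$ be the optimal value.
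\end{prob}

This is the standard order-$d$ SDP in moment and localizing matrices, and $p_d^*\ge p_{d+1}^*\ge p^*$.

\begin{lem}
\label{lem:weak}
Let $v,w,\sigma$ be admissible and $\iota\ge0$. If each left-hand side of \eqref{eq:dual}, increased by $\iota$, lies in $Q_d$ of its set, then $p_d^*\le\gamma+(3+T)\iota$.
\end{lem}
\begin{proof}
Replace $(v,w,\gamma)$ by $(v+2\iota+\iota\theta,\ w+\iota,\ \gamma+(3+T)\iota)$. Every left-hand side then lies in $Q_d$, so \eqref{eq:chain} holds for the functionals of Problem \ref{prob:sdp}.
\end{proof}

Our estimate involves a blurred version of the boundary. For $\delta>0$ define
\begin{gather*}
\tau^-_\delta=\inf\{t\mid\exists j\in J:\ h_j(y(t))\le\delta\},\qquad
\tau^+_\delta=\inf\{t\mid\exists i\in1..m:\ h_i(y(t))\le-\delta\},\\
V_t^\delta=\max\{p(y(s))\mid t\wedge\tau_\delta^-\le s\le t\wedge\tau_\delta^+\}.
\end{gather*}
By A3 the window in this maximum contains $t\wedge\tau$. Thus $V_t^\delta\ge V_t$, and $V_t^\delta$ is nondecreasing in $\delta$. If $t<\tau_\delta^-$, and in particular if $J=\emptyset$, then $V_t^\delta=V_t$.

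\subsection{Smooth Certificates}
\label{sec:cert}

Fix $0<a<b<c<1$. In this subsection $d$ is large and
\begin{equation}
\label{eq:scales}
\delta=d^{-a}/6,\qquad M=d^b,\qquad t_d=\delta/M.
\end{equation}
Note that $M^2t_d=M\delta=d^{b-a}/6$. Let $B=I^2\times[0,T]\times[-R,R]^n$, with coordinates $(z,q,\theta,x)$. For a function $F$ on $B$, put $\tilde F(z,q,r,x)=F(z,q,r^2,x)$. Its domain is the box $\tilde B$ in which $|r|\le\sqrt T$. A function attached to a support set $\K$ is understood to depend only on the variables of $\K$.

\begin{defn}
A sequence $F=(F_d)$ of functions on $B$ is \emph{tame} if $\tilde F_d$ is smooth and there is a $k_0$ such that
\[
\norm{\tilde F_d}_{C^k(\tilde B)}=O\big(d^{k_0}(M\log d)^k\big)\qquad\text{for every }k.
\]
It is \emph{certified} on $\K$ if $\sup_B|F_d|$ grows at most polynomially and there are $s_d\in Q_{O(d^c)}(\K)$ with $F_d-s_d$ negligible on $B$.
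\end{defn}

Tame sequences form a ring. This ring contains the fixed polynomials $h$. It also contains $\phi(h/\delta+e_d)$ for any real numbers $e_d$ and any bounded smooth $\phi$ with bounded derivatives. Let $\K^\delta\subseteq B$ be the set on which all defining polynomials of $\K$ are at least $-\delta$.

\begin{lem}
\label{lem:rules}
The following rules hold on each support set $\K$ of \eqref{eq:dual}.
\begin{enumerate}
\item[(a)] Sums of certified sequences are certified. If $G$ is tame and $F$ is certified, then $G^2$ and $G^2F$ are certified.
\item[(b)] A tame sequence that is negligible on $\K^\delta$ is certified.
\item[(c)] A nonnegative tame sequence that depends on just one of $z,q,\theta$ is certified.
\item[(d)] Suppose $\tilde F_d=\E[G_d^2]$, where the $G_d(r,x)$ are random smooth functions with $\E\norm{G_d}_{C^k(\tilde B)}^2=O((M\log d)^{2k})$ for every $k$. Then $F$ is certified on $K$ and on $K_j$ for $j\in J$.
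\item[(e)] A tame sequence $F$ has polynomial approximants $\Pi F$ of degree $O(d^c)$, in the same variables, with $F-\Pi F$ and $\Lie(F-\Pi F)$ negligible on $B$.
\item[(f)] If $F$ is a certified sequence of polynomials of degree $O(d^c)$, then there is a negligible $\iota_d\ge0$ with $F_d+\iota_d\in Q_d(\K)$ for all large $d$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:rules}.
\end{proof}

Let $\chi$ be the smooth step with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$. On that interval $\chi'=\chi(1-\chi)(s^{-2}+(1-s)^{-2})$. By the exponential decay at both endpoints, the functions $\sqrt\chi$, $\sqrt{1-\chi}$, $\sqrt{\chi'}$ and $\sqrt{\chi(s)/s}$ are smooth and bounded with bounded derivatives, and
\begin{equation}
\label{eq:flat}
|\chi^{(k)}|\le C_{k,\beta}\,\chi^{1-\beta}\qquad(k\ge0,\ 0<\beta<1).
\end{equation}

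Given a level $\lambda\in\R$, which may depend on $d$, define
\begin{align*}
\kappa_0(x)&=\chi\Big(\frac{p(x)-\lambda}\delta\Big), &
\kappa(x)&=M^2\kappa_0(x)\sum_{j\in J}\chi\Big(3-\frac{h_j(x)}\delta\Big),\\
\omega_\lambda(q)&=\chi\Big(\frac{q-\lambda}\delta-2\Big), &
\rho(x)&=M^2\sum_{i=1}^m\chi\Big(-2-\frac{h_i(x)}\delta\Big).
\end{align*}
For the trajectory $y$ that starts at $x$, let $\Gamma(t)=\int_0^t\rho(y(s))\,ds$ and
\begin{equation}
\label{eq:Z}
Z(\theta,x)=\int_0^\theta e^{-\Gamma(t)}\kappa(y(t))\,dt+e^{-\Gamma(\theta)}\kappa_0(y(\theta)),\qquad
u_\lambda(\theta,x)=\E\,\chi(Z(\theta,x)).
\end{equation}
The functional $Z$ collects a reward whenever the path could end with $p>\lambda$. The discount $e^{-\Gamma}$ suppresses this reward once the path has left $X$.

\begin{lem}
\label{lem:deriv}
There is a random smooth function $\tilde Z(r,x)$ that has the law of $Z(r^2,x)$ at each point and satisfies the following. If $\phi$ is smooth and constant on $[1,\infty)$, then on each fixed box
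\[
\E\norm{\phi(\tilde Z)}^2_{C^k}=O\big((M\log d)^{2k}\big)\qquad\text{for every }k,
\]
uniformly in $\lambda$.
\end{lem}
\begin{proof}
See Appendix \ref{app:deriv}.
\end{proof}

\begin{lem}
\label{lem:u}
Under A1--A3 the sequence $u_\lambda$ is tame, and:
\begin{enumerate}
\item[(i)] $-\Lie u_\lambda$ is certified on $K$.
\item[(ii)] $u_\lambda-\omega_\lambda\circ p$ is certified on $K_j$ for each $j\in\{0\}\cup J$.
\item[(iii)] $\inp{u_\lambda(\theta,\cdot)}{\mu_0}\le\Pb(V_\theta^{4\delta}>\lambda)+\iota_d$ for all $\theta\in[0,T]$, with $\iota_d$ negligible.
\end{enumerate}
All implied constants are independent of $\lambda$.
\end{lem}
\begin{proof}
We drop the index $\lambda$. By Lemma \ref{lem:deriv}, $u$ and $\E[Z\chi'(Z)]$ are tame. By the same lemma with $\phi=\sqrt\chi$ and $\phi=\sqrt{\chi'}$, rule (d) applies to $u$ and to $\E\chi'(Z)$.

Let $\Omega_d$ be the event that $p(y)$ and all $h_i(y)$ vary by at most $\delta$ on each subinterval of $[0,T]$ of length $t_d$. Choose $\alpha$ with $a/(a+b)<\alpha<1/2$. The coefficients of the SDE are bounded, so Kolmogorov's criterion bounds every moment of the $\alpha$-H\"older seminorm of $y$, uniformly in $x$. Since $\delta/t_d^\alpha$ grows as a positive power of $d$, the complement of $\Omega_d$ has negligible probability, uniformly for $x\in[-R,R]^n$.

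\textit{Part (i).} Fix $d$ and $0<t<\theta$. Let $Z'$ be the functional \eqref{eq:Z} of the path $y(t+\cdot)$ with horizon $\theta-t$. The Markov property gives $\E\chi(Z')=\E u(\theta-t,y(t))$, and
\[
Z-Z'=\int_0^te^{-\Gamma(s)}\kappa(y(s))\,ds-(1-e^{-\Gamma(t)})Z'.
\]
The quotient $(Z-Z')/t$ is bounded and tends to $\kappa(x)-\rho(x)Z$ as $t\downarrow0$. The function $u$ is smooth for $\theta>0$, so It\^o's formula and dominated convergence give
\begin{equation}
\label{eq:pde}
-\Lie u=\kappa\,\E[\chi'(Z)]-\rho\,\E[Z\chi'(Z)].
\end{equation}
This extends to $\theta=0$ by continuity. The function $\kappa$ is a sum of squares of tame sequences, so the first term is certified by (a) and (d). The second term is tame and vanishes on $K^\delta$, so it is certified by (b).

\textit{Part (ii).} Write $u-\omega(p)=(1-\omega(p))u-\omega(p)(1-u)$. At $\theta=0$ we have $u=\chi(\kappa_0)$. The first term is then the square of a tame sequence, and the second term is zero. This settles $j=0$.

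For $j\in J$ the first term is certified by (a) and (d). By (b), it remains to show that $\omega(p)(1-u)$ is negligible on $K_j^\delta$. Take a point of this set with $\omega(p(x))\ne0$. Then $p(x)>\lambda+2\delta$, $h_j(x)\le\delta$, and $h_i(x)\ge-\delta$ for all $i$. On $\Omega_d$ and for $t\le t_d$ it follows that
\[
\rho(y(t))=0,\qquad\kappa_0(y(t))=1,\qquad\kappa(y(t))\ge M^2 .
\]
If $\theta\le t_d$, the last term of $Z$ equals $1$. If $\theta>t_d$, the integral in $Z$ is at least $M^2t_d\ge1$. In both cases $\chi(Z)=1$ on $\Omega_d$, so $1-u$ is negligible.

\textit{Part (iii).} Let $y(0)\sim\mu_0$ and write $\tau^\pm=\tau^\pm_{4\delta}$. Work on the event $\Omega_d\cap\{V_\theta^{4\delta}\le\lambda\}$. We have $\kappa(y(t))=0$ for $t<\tau^-$. We also have $\kappa_0(y(t))=0$ for $t\in[\theta\wedge\tau^-,\theta\wedge\tau^+]$. Thus $Z=0$ if $\theta<\tau^+$, and otherwise only times $t\ge\tau^+$ contribute to $Z$.

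In the latter case some $h_i(y)$ falls from a nonnegative value at time $0$ to $-4\delta$ at time $\tau^+$. Hence $\tau^+>t_d$, and $h_i(y)\le-3\delta$ on $[\tau^+-t_d,\tau^+]$. It follows that $\Gamma(\tau^+)\ge M^2t_d$ and $Z\le(mTM^2+1)e^{-M\delta}$. So $\chi(Z)$ is negligible on this event, and it is at most $1$ elsewhere.
\end{proof}

\subsection{Exactness and Convergence}

\begin{thm}
\label{thm:finite}
Under A1--A3, for every $a\in(0,1)$ and all sufficiently large $d$,
\begin{equation}
\label{eq:finite}
P^*\le p^*\le p_d^*\le\sup_{t\in[0,T]}\VaR_{\epsilon-1/d}\big(V_t^{d^{-a}}\big)+d^{-a}.
\end{equation}
\end{thm}
\begin{proof}
Only the last inequality remains to be proven. Use the scales \eqref{eq:scales} and put $\lambda=\sup_t\VaR_{\epsilon-1/d}(V_t^{4\delta})$, so that $\lambda\ge\min I$. By \eqref{eq:var} and Lemma \ref{lem:u}(iii), the tame sequence $U(\theta)=\inp{u_\lambda(\theta,\cdot)}{\mu_0}$ satisfies $U\le\epsilon-1/(2d)$. Choose
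\[
\sigma(z)=2d\,|I|\,\chi\Big(\frac{z-\lambda}\delta-4\Big),\qquad v=\sigma(z)u_\lambda,\qquad w=\sigma(z)\omega_\lambda(q),\qquad\gamma=\lambda+5\delta .
\]
We check that all left-hand sides of \eqref{eq:dual} are certified.

Both $\sigma$ and $\omega_\lambda$ are squares of tame sequences. Rule (a) and Lemma \ref{lem:u} therefore cover \eqref{eq:d1}--\eqref{eq:d3}. The function $w-\sigma$ is nonzero only where $z>\lambda+4\delta$ and $q<\lambda+3\delta$. It vanishes on $S^\delta$, so rule (b) covers \eqref{eq:d4}. The left-hand side of \eqref{eq:d5} equals
\[
\Big[\gamma-z+\frac{\sigma(z)}{2d}\Big]+\sigma(z)\Big[\epsilon-\frac1{2d}-U(\theta)\Big].
\]
The first bracket is nonnegative on $I$, because $\sigma/(2d)=|I|$ for $z\ge\gamma$. The second bracket is nonnegative on $[0,T]$. Rules (c) and (a) apply.

Now replace $v,w,\sigma$ by $\Pi v,\Pi w,\Pi\sigma$, which are admissible for large $d$. By rule (e) and the inclusion $p([-R,R]^n)\subseteq I$, each left-hand side changes by a negligible amount on $B$, and so it stays certified. Rule (f) and Lemma \ref{lem:weak} give $p_d^*\le\lambda+6\delta$ for large $d$. Since $6\delta=d^{-a}$, this proves \eqref{eq:finite}.
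\end{proof}

From here to the end of Section \ref{sec:moment}, $\delta>0$ is a free parameter. On the event $\{\tau_\delta^-\le T\}$ let
\[
D_\delta=\sup\{|p(y(t))-p(y(\tau_\delta^-))|\ :\ \tau_\delta^-\le t\le\tau_\delta^+\},
\]
and let $D_\delta=0$ otherwise. Then $0\le V_t^\delta-V_t\le2D_\delta$ for all $t\le T$.

\begin{lem}
\label{lem:boundary}
Under A1--A3 and A5 there is a $C_0>0$ such that $\Pb(D_\delta\ge s\mid\mathcal F_{\tau_\delta^-})\le C_0\delta/s$ for all $s,\delta>0$, where $(\mathcal F_t)$ is the underlying filtration.
\end{lem}
\begin{proof}
See Appendix \ref{app:boundary}.
\end{proof}

\begin{thm}
\label{thm:exact}
Assume A1--A3 and either A4 or A5. Then \eqref{eq:lp} has no relaxation gap, $p^*=P^*$, and $p_d^*\downarrow P^*$.
\end{thm}
\begin{proof}
As $\delta\downarrow0$, path continuity gives $\tau_\delta^-\uparrow\tau$ and $\tau_\delta^+\downarrow\tau'$. Each window defining $V_t^\delta$ has length at most $T\wedge\tau_\delta^+-T\wedge\tau_\delta^-$. Under A4 this tends to zero, so $\sup_t(V_t^\delta-V_t)\to0$ almost surely. Under A5 the same limit holds in probability by Lemma \ref{lem:boundary}. For $\beta>0$,
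\[
\sup_t\Pb(V_t^\delta\ge P^*+2\beta)\le\max_t\Pb(V_t\ge P^*+\beta)+\Pb\big(\sup_t(V_t^\delta-V_t)>\beta\big).
\]
Take $\delta=d^{-a}$. By Lemma \ref{lem:usc}, the right-hand side is below $\epsilon-1/d$ for large $d$. Then \eqref{eq:var} and \eqref{eq:finite} give $\limsup_dp_d^*\le P^*+2\beta$.
\end{proof}

\subsection{Convergence Rate}

The sharp rate requires a density near the peak, and only there:
\begin{itemize}
\item[A6] There are $\ell,c_1,c_2>0$ and a relatively open set $\mathcal N\subseteq[0,T]$ that contains all maximizing times, with the following property. For $t\in\mathcal N$, the law of $V_t$ restricted to $[P^*-\ell,P^*+\ell]$ has a density with values in $[c_1,c_2]$.
\end{itemize}

\begin{thm}
\label{thm:rate}
Assume A1--A3 and A5.
\begin{enumerate}
\item[(i)] Under A6, for every $a\in(0,1)$ and all sufficiently large $d$,
\[
\frac{c_1\ell}{c_2(8d+4)}\ \le\ p_d^*-P^*\ \le\ d^{-a}.
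\]
\item[(ii)] Without A6, for Lebesgue-almost every $\epsilon$ and every $a\in(0,1)$, the error is $O(d^{-a/2})$. It is $O(d^{-a})$ if $J=\emptyset$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\delta=d^{-a}$.

\textit{Upper bound in (i).} By Lemma \ref{lem:usc} and compactness, there is a $\beta>0$ with $\Pb(V_t\ge P^*-\beta)\le\epsilon-\beta$ for all $t\notin\mathcal N$. For these $t$ and large $d$, Lemma \ref{lem:boundary} gives
\[
\Pb(V_t^\delta\ge P^*)\le\epsilon-\beta+2C_0\delta/\beta<\epsilon-1/d.
\]
Now let $t\in\mathcal N$ and $P^*<\lambda\le P^*+\ell/2$. By \eqref{eq:var} and A6, $\Pb(V_t\ge\lambda)\le\epsilon-c_1(\lambda-P^*)$. On the event $E=\{\tau_\delta^-\le t\}$ put $\xi=|p(y(\tau_\delta^-))-\lambda|$. Both $E$ and $\xi$ are $\mathcal F_{\tau_\delta^-}$-measurable. For $2C_0\delta\le s\le\ell/4$, Lemma \ref{lem:boundary} and A6 give
\[
\Pb(E,\ \xi\le s)\le2\,\Pb(E,\ \xi\le s,\ D_\delta<s)\le2\,\Pb(|V_t-\lambda|\le2s)\le8c_2s.
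\]
If $V_t<\lambda\le V_t^\delta$, then $E$ occurs and $p(y)$ takes the value $\lambda$ inside the window, so $D_\delta\ge\xi$. A second use of Lemma \ref{lem:boundary} gives
\[
\Pb(V_t<\lambda\le V_t^\delta)\le\E\Big[\mathbf 1_E\Big(1\wedge\frac{C_0\delta}\xi\Big)\Big]
=C_0\delta\int_{C_0\delta}^\infty\frac{\Pb(E,\ \xi\le s)}{s^2}\,ds=O\Big(\delta\log\frac1\delta\Big),
\]
uniformly in $t$ and $\lambda$. Choose $\lambda=P^*+C\delta\log(1/\delta)$ with $C$ large. Then $\Pb(V_t^\delta\ge\lambda)<\epsilon-1/d$ for all $t\in[0,T]$, and \eqref{eq:finite} gives $p_d^*-P^*=O(d^{-a}\log d)$. Since $a<1$ is arbitrary, the upper bound follows.

\textit{Lower bound in (i).} Let $t$ be a maximizing time, $\psi=\Law(V_t)$, $s=c_1\ell/(c_2(8d+4))$ and $z=P^*+s$. The interval $I_0=[z-\ell/2,z+\ell/2]$ lies in $[P^*-\ell,P^*+\ell]$. Let $\pi$ be the Gauss--Legendre quadrature measure on $I_0$ with $2d+1$ nodes. It is nonnegative, symmetric about $z$, and exact up to degree $4d+1$. Its weight at $z$ is \cite{szego}
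\[
\pi(\{z\})=\frac\ell2\Big(\sum_{k=0}^{2d}(k+\tfrac12)L_k(0)^2\Big)^{-1}\ge\frac\ell{4d+2}.
\]
Here $L_k$ is the Legendre polynomial, with $L_k(0)=0$ for odd $k$ and $L_{2k}(0)^2=\prod_{i=1}^k(\frac{2i-1}{2i})^2\le\frac1{2k+1}$.

By A6, $\psi'=\psi-c_1\mathrm{Leb}|_{I_0}+c_1\pi$ is a probability measure on $I$. It has the same moments as $\psi$ up to degree $2d$, and
\[
\psi'([z,\infty))=\psi([z,\infty))+\tfrac12c_1\pi(\{z\})\ge\epsilon-c_2s+\frac{c_1\ell}{8d+4}=\epsilon.
\]
Repeat the construction of Theorem \ref{thm:upper} with this $z$, and use $\psi'$ in \eqref{eq:nu}. The result is feasible at order $d$, so $p_d^*\ge P^*+s$.

\textit{Part (ii).} Write $P^*(\epsilon)$ for the peak VaR at level $\epsilon$. Lemma \ref{lem:boundary} with $s=\sqrt\delta$, together with \eqref{eq:finite}, gives
\[
p_d^*\le P^*(\epsilon-1/d-C_0\sqrt\delta)+2\sqrt\delta+\delta.
\]
If $J=\emptyset$, then \eqref{eq:finite} reads $p_d^*\le P^*(\epsilon-1/d)+\delta$. The function $P^*(\cdot)$ is monotone, so it is differentiable almost everywhere. Both claims hold at each point of differentiability.
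\end{proof}

\subsection{Computational Complexity}

The largest moment matrix of Problem \ref{prob:sdp} has size $\binom{n+2+d}d$. It involves one more variable than the programs of \cite{mtsj}. This variable can be traded for a bisection. Fix $z$, set $\sigma=1$, keep the SOS versions of \eqref{eq:d1}--\eqref{eq:d4}, and require $\inp{v(\theta,\cdot)}{\mu_0}<\epsilon$ on $[0,T]$. By Dynkin's formula and Lemma \ref{lem:usc}, feasibility proves $P^*<z$. The approximants of $u_\lambda$ and $\omega_\lambda$ from Theorem \ref{thm:finite}, corrected as in Lemma \ref{lem:weak}, are feasible as soon as $z\ge\lambda+4d^{-a}/6$. Bisection on $z$ therefore achieves the upper bound in \eqref{eq:finite} with SDPs in the $n+1$ variables $(\theta,x)$.

\section{Extensions}
\label{sec:ext}

This section adapts the program to the ES and to processes other than SDEs.

\subsection{Expected Shortfall}

Let $P_c^*=\sup_{t\in[0,T]}\ES_\epsilon(V_t)$. Mixing distributions from different times can increase the ES, so the constant state $z$ now records the duration, as in \cite{window}. In \eqref{eq:lp}, let $z$ range over $[0,T]$. Let $\eta$ be a measure in $z$ alone, placed on the diagonal $\theta=z$. Let $\nu,\hat\nu\in\Mp{[0,T]\times I}$, and maximize $\inp q\nu$. Constraint \eqref{eq:marg} then selects a tail of mass $\epsilon$ separately for each duration. Denote the LP value by $p_c^*$ and the order-$d$ value by $p_{c,d}^*$.

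\begin{thm}
\label{thm:es}
Under A1--A3, for every $a\in(0,1)$ and all sufficiently large $d$,
\[
P_c^*\le p_c^*\le p_{c,d}^*\le\sup_t\ES_\epsilon\big(V_t^{d^{-a}}\big)+d^{-a}.
\]
Under A4 or A5, $p_{c,d}^*\downarrow p_c^*=P_c^*$. Under A5 the error is $O(d^{-a})$ for every $a<1$.
\end{thm}
\begin{proof}
The first inequality follows as in Theorem \ref{thm:upper}, with $z=t$ and the maximizer in \eqref{eq:es}. In the dual program, \eqref{eq:d4} and \eqref{eq:d5} become
\begin{equation}
\label{eq:esdual}
\epsilon w+\sigma-q\ge0\ \text{ on }[0,T]\times I,\qquad
\gamma-\sigma-\inp{v(z,z,\cdot)}{\mu_0}\ge0\ \text{ on }[0,T].
\end{equation}
Weak duality now reads $\inp q\nu\le\epsilon\inp w\nu+\inp\sigma\eta\le\inp v{\eta\otimes\mu_0}+\inp\sigma\eta\le\gamma$. An error $\iota$ costs $O(\iota)$: use the corrections of Lemma \ref{lem:weak}, and add a further $\iota$ to $\sigma$ and to $\gamma$.

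Use the scales \eqref{eq:scales}. In the definition of tameness, also substitute $z=\zeta^2$ with $|\zeta|\le\sqrt T$. Lemma \ref{lem:rules} holds with the same proof. For $l\in0..\lceil M\sqrt T\rceil$ put
\[
\phi_l(z)=\chi(M\sqrt z-l+1)\big(1-\chi(M\sqrt z-l)\big),\qquad z_l=(l/M)^2\wedge T,\qquad\lambda_l=\VaR_\epsilon(V_{z_l}^{5\delta}).
\]
The $\phi_l$ telescope to a sum of one. Each is the square of a tame sequence, since $\chi$ is flat at $0$ and $1$. On the support of $\phi_l$ we have $|\sqrt z-\sqrt{z_l}|\le1/M$. With $k\in0..\lceil|I|/\delta\rceil$ and $\lambda_{lk}=\lambda_l+(k+2)\delta$, choose
\[
v=\frac\delta\epsilon\sum_{l,k}\phi_lu_{\lambda_{lk}},\quad
w=\frac\delta\epsilon\sum_{l,k}\phi_l\omega_{\lambda_{lk}},\quad
\sigma=\sum_l\phi_l(\lambda_l+5\delta),\quad
\gamma=\sup_t\ES_\epsilon(V_t^{5\delta})+\tfrac{11}2\delta .
\]
These sums have polynomially many terms with uniform constants. Lemma \ref{lem:u} and rule (a) therefore certify \eqref{eq:d1}--\eqref{eq:d3}. On $I$ we have $\delta\sum_k\omega_{\lambda_{lk}}(q)\ge q-\lambda_l-5\delta$, so rules (c) and (a) certify the first expression in \eqref{eq:esdual}.

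For the second expression, take $z$ in the support of $\phi_l$. Couple the paths of durations $z$ and $z_l$ through the rescaled flow \eqref{eq:rescaled}. By \eqref{eq:kunita}, outside an event of negligible probability, the values of $p$ and of each $h_i$ on the two rescaled paths differ by at most $\delta$. The rescaled window of $V_z^{4\delta}$ is then contained in that of $V_{z_l}^{5\delta}$, and $V_z^{4\delta}\le V_{z_l}^{5\delta}+\delta$. Up to negligible terms, Lemma \ref{lem:u}(iii) gives
\[
\delta\sum_k\inp{u_{\lambda_{lk}}(z,\cdot)}{\mu_0}\le\delta\sum_k\Pb\big(V_{z_l}^{5\delta}>\lambda_l+(k+1)\delta\big)\le\E(V_{z_l}^{5\delta}-\lambda_l)_+ .
\]
By \eqref{eq:es}, the second expression in \eqref{eq:esdual} is nonnegative for large $d$. It is tame and univariate, hence certified. Rules (e) and (f) complete the proof of the displayed bound.

Finally, \eqref{eq:es} gives $\ES_\epsilon(V_t^\delta)\le\ES_\epsilon(V_t)+\epsilon^{-1}\E\sup_t(V_t^\delta-V_t)$. Under A4 the last expectation tends to zero by bounded convergence. Under A5 it is $O(\delta\log(1/\delta))$ by Lemma \ref{lem:boundary}, because $D_\delta$ is bounded.
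\end{proof}

\subsection{Discrete-Time and Feller Processes}
\label{sec:other}

Keep $X$, $p$ and $\mu_0$, and let $J=\emptyset$. Consider a Markov process on $X$ with semigroup $\mathcal P_t$, of either of two types.
\begin{itemize}
\item A Feller process, possibly with jumps, whose generator $\A$ maps polynomials to polynomials and has the polynomials as a core.
\item A discrete-time process whose transition operator $\mathcal P_1$ maps polynomials to polynomials. Here $\theta\in0..T$, the measure $\mu$ is supported on $\theta\in1..T$, and $\Lie v=\mathcal P_1v(z,\theta-1,\cdot)-v$. Each of these two finite sets is described by its interval and by one polynomial equality.
\end{itemize}

\begin{thm}
\label{thm:feller}
For both types, $p_d^*\downarrow p^*=P^*$ and $p_{c,d}^*\downarrow p_c^*=P_c^*$.
\end{thm}
\begin{proof}
The construction in Theorem \ref{thm:upper} gives $p^*\ge P^*$ and $p_c^*\ge P_c^*$.

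\textit{No gap.} Fix a polynomial $\varphi(x)$ and let $v(\theta)=\mathcal P_\theta\varphi$, so that $\Lie v=0$. In discrete time, Lagrange interpolation in $\theta$ makes $v$ a polynomial. In the Feller case, $v$ is continuously differentiable in $C(X)$ and continuous in the graph norm of $\A$. Its Bernstein polynomials in $\theta$ converge in both senses. Approximating their coefficients from the core gives polynomials $v_k$ with $v_k\to v$ and $\Lie v_k\to0$ uniformly. In either case, testing \eqref{eq:flow} with $\sigma(z)$ times these polynomials yields
\[
\epsilon\nu+\hat\nu=(z,p)_\#\mu_\tau=\int\delta_z\otimes\Law(V_\theta)\,d\eta(z,\theta).
\]
For the VaR program and $\lambda>P^*$, the support of $\nu$ and \eqref{eq:marg} imply
\[
\epsilon\,\eta(z\ge\lambda)=\epsilon\,\nu(z\ge\lambda,\ q\ge\lambda)\le\int_{z\ge\lambda}\Pb(V_\theta\ge\lambda)\,d\eta .
\]
The integrand is strictly below $\epsilon$, so $\eta(z\ge\lambda)=0$. Hence $p^*\le P^*$. For the ES program, disintegrate $\nu$ over its $z$-marginal $\eta$. The conditional laws satisfy $\epsilon\nu_z\le\Law(V_z)$ almost everywhere, so \eqref{eq:es} gives $p_c^*\le P_c^*$.

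\textit{Convergence.} This is the standard argument \cite{lasserre}. The tests $v\in\{1,\theta\}$ and $w=\sigma=1$ bound all masses by $\max(1,T)$. The quadratic modules are Archimedean, so each pseudomoment is bounded for large $d$. A diagonal subsequence of nearly optimal solutions converges to functionals that are nonnegative on the full modules. By Putinar's theorem \cite{putinar}, such functionals are integrals against measures on the support sets. These measures are feasible for the LP.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Absorbed Brownian Motion}

Let $dy=dW$, $y(0)=0$, $h_1=1-x^2$, $J=\{1\}$ and $p=x$. Assumption A5 holds. Choose $\epsilon$ with $\Pb(V_T=1)<\epsilon<1/2$. Then $0<P^*<1$, and by Lemma \ref{lem:usc} the maximizing times form a compact subset of $(0,T]$. The density of killed Brownian motion is continuous and positive on $(0,T]\times(-1,1)$, so A6 holds. Theorem \ref{thm:rate} gives $p_d^*-P^*=d^{-1+o(1)}$.

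\subsection{A Grazing Trajectory}
\label{sec:grazing}

Let $X=\{x\in\R^2\mid1\le\norm x_2^2\le25\}$ with both circles absorbing. Take $f=(1,0)$, $g=0$, $y(0)=(-1,1)$, $p=x_1$ and $T=2$. The trajectory is absorbed at the tangency point $(0,1)$, so $P^*=0$. The unstopped trajectory stays in $X$ and is feasible for \eqref{eq:lp}, so $p^*\ge1$. From $(-1,1+\beta)$ with small $\beta>0$, the true peak is $1$. No valid upper bound that is continuous in the initial point can therefore be exact on this instance.

\section{Conclusion}
\label{sec:conclusion}

The peak VaR and peak ES over deterministic times are optimal values of LPs in occupation measures, and the moment-SOS hierarchy converges to them from above. Under transversality and a local density condition, the VaR error decays with exponent exactly one. The factor $d^{o(1)}$ between the two bounds of Theorem \ref{thm:rate} is not determined here, and the ES rate is not claimed to be sharp. Switched dynamics and numerical experiments are left for future work.

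\appendix

\section{From Smooth to Polynomial Certificates}
\label{app:rules}

This appendix proves Lemma \ref{lem:rules}. Let $\Pi$ truncate the tensor Chebyshev series on $\tilde B$ to total degree $\lceil d^c\rceil$. This linear map preserves evenness in any variable with a symmetric range, and it preserves independence of any variable.

After the cosine substitution, integration by parts bounds the coefficient of index $\alpha$ of a smooth function $G$ by $C_k\norm G_{C^k}(1+|\alpha|)^{-k}$. By Markov's inequality, the basis polynomial $T_\alpha$ has $C^2$ norm $O((1+|\alpha|)^4)$. Summing in $n+3$ variables gives
\begin{equation}
\label{eq:cheb}
\norm{G-\Pi G}_{C^2(\tilde B)}\le C_k\,d^{-c(k-n-7)}\norm G_{C^k(\tilde B)}\qquad(k>n+7).
\end{equation}

\textit{Rule (e).} Since $b<c$ and $k$ is arbitrary, \eqref{eq:cheb} is negligible for $G=\tilde F_d$. The polynomial $\Pi\tilde F_d$ is even in $r$, so it is a polynomial in $\theta=r^2$, which we call $\Pi F_d$. The error $e=F_d-\Pi F_d$ has $\tilde e$ even in $r$. Hence $|\partial_\theta e|=|\partial_r\tilde e|/(2|r|)\le\frac12\sup|\partial_r^2\tilde e|$, and $\Lie e$ is negligible.

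\textit{Rule (a).} The claim about sums is immediate. If $s_d$ approximates $F_d$, then $(\Pi G_d)^2s_d$ approximates $G_d^2F_d$. The constant $1$ is certified, and so is every defining polynomial of $\K$.

\textit{Rule (b).} List the defining polynomials of $\K$ as $h^{(1)},h^{(2)},\dots$, and let $\chi_l=\chi(-h^{(l)}/\delta)$. With $\vartheta(s)=\sqrt{\chi(s)/s}$ we have
\[
\chi_l=(\sqrt{\chi_l})^2,\qquad-\chi_l=h^{(l)}\big(\delta^{-1/2}\vartheta(-h^{(l)}/\delta)\big)^2 .
\]
So $\chi_l$ and $-\chi_l$ are both certified. For tame $G$, the identity $4G\chi_l=(G+1)^2\chi_l+(G-1)^2(-\chi_l)$ shows that $G\chi_l$ is certified. Now write
\[
F=F\prod_l(1-\chi_l)+\sum_l\chi_l\,F\prod_{l'<l}(1-\chi_{l'}).
\]
The first term vanishes outside $\K^\delta$, so it is negligible on $B$. Each remaining term is certified.

\textit{Rule (c).} After a negligible constant is added, $\Pi F_d$ is nonnegative on its interval. By the Markov--Luk\'acs theorem \cite{szego}, a univariate polynomial of degree at most $2k$ that is nonnegative on a compact interval belongs to $Q_k$ of that interval.

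\textit{Rule (d).} By \eqref{eq:cheb} and the Cauchy--Schwarz inequality, $\E[(\Pi G_d)^2]-\tilde F_d$ is negligible. The polynomial $\E[(\Pi G_d)^2]$ has a positive semidefinite Gram matrix, so it is a finite sum of squares. Taking its even part in $r$ does not increase the error, because $\tilde F_d$ is even. The even part of $(s_0(r^2,x)+rs_1(r^2,x))^2$ is $s_0^2+\theta s_1^2$, which belongs to $Q_{O(d^c)}(\K)$.

\textit{Rule (f).} The polynomial $e=F_d-s_d$ has degree $O(d^c)$ and is negligible on $B$. Rescale the variables of $\K$ to $\xi_i\in[-1,1]$. Each $1-\xi_i^2$ lies in $Q_1(\K)$, by the interval constraints and the identity $R^2-x_i^2=h_1+\sum_{l\ne i}x_l^2$. With $U_k$ the Chebyshev polynomials of the second kind, the identities \cite{gribling}
\begin{gather*}
1-T_k(\xi_i)^2=(1-\xi_i^2)U_{k-1}(\xi_i)^2,\qquad
1-T_\alpha^2=\sum_i\big(1-T_{\alpha_i}(\xi_i)^2\big)\prod_{l<i}T_{\alpha_l}(\xi_l)^2,\\
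1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12(1-T_\alpha^2)
\end{gather*}
show that $1\pm T_\alpha\in Q_{|\alpha|}(\K)$. Expand $e=\sum_\alpha e_\alpha T_\alpha$ and let $\iota_d=\sum_\alpha|e_\alpha|$. Then $e+\iota_d\in Q_{O(d^c)}(\K)$. There are polynomially many coefficients, each at most $2^{n+3}\sup_B|e|$ in absolute value, so $\iota_d$ is negligible. Since $c<1$, the sum $F_d+\iota_d=s_d+(e+\iota_d)$ lies in $Q_d(\K)$ for large $d$. \qed

\section{Derivative Bounds for the Path Functional}
\label{app:deriv}

This appendix proves Lemma \ref{lem:deriv}. For $s\in[0,1]$, let $\tilde y(s)$ solve
\begin{equation}
\label{eq:rescaled}
d\tilde y=r^2f(\tilde y)\,ds+rg(\tilde y)\,dW,\qquad\tilde y(0)=x.
\end{equation}
By Brownian scaling and symmetry, $\tilde y(\cdot)$ has the law of $y(r^2\,\cdot)$. Regard $r$ as a constant state, with a cutoff outside the box under consideration. We use the following fact from \cite[Section 4.6]{kunita}. An SDE with smooth compactly supported coefficients has a version that is smooth in the initial condition, and the supremum over $s\le1$ of each derivative has moments of all orders, locally uniformly in the initial condition. With the Sobolev embedding, this gives on each box in $(r,x)$
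\begin{equation}
\label{eq:kunita}
\E\sup_{s\le1}\norm{\tilde y(s)}_{C^k}^l<\infty\qquad\text{for all }k,l.
\end{equation}
Below, $\Lambda$ denotes a random variable that may change from line to line and may depend on the order of differentiation. All its moments are bounded uniformly in $d$ and $\lambda$. Define
\[
\tilde\Gamma(s)=\int_0^sr^2\rho(\tilde y(s'))\,ds',\qquad
\tilde Z=\int_0^1e^{-\tilde\Gamma(s)}r^2\kappa(\tilde y(s))\,ds+e^{-\tilde\Gamma(1)}\kappa_0(\tilde y(1)).
\]
A change of time shows that $\tilde Z(r,x)$ has the law of $Z(r^2,x)$.

\textit{The rates.} Each $F\in\{\rho,\kappa,\kappa_0\}$ is a finite sum of terms $F_1$. Each term is a constant in $[1,M^2]$ times one or two factors of the form $\chi(h/\delta+\mathrm{const})$, with $h$ a fixed polynomial. Apply Leibniz's rule and \eqref{eq:flat} with $\beta=(b-a)/(2b)$. For $|\alpha|\ge1$ and on bounded sets,
\[
|\partial^\alpha F_1|\le C\delta^{-|\alpha|}M^{2\beta}F_1^{1-\beta}\le CM^{|\alpha|}(1+F_1).
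\]
From now on, derivatives are taken in $(r,x)$ and $k=|\alpha|$. The chain rule and \eqref{eq:kunita} give $|\partial^\alpha F(\tilde y)|\le\Lambda M^k(1+F(\tilde y))$. Let $H=r^2F(\tilde y)$. Since $F\le mM^2$ and $2|r|/M\le r^2+M^{-2}$,
\begin{equation}
\label{eq:H}
|\partial^\alpha H|\le\Lambda M^k\big(r^2+|r|M^{-1}+M^{-2}\big)(1+F(\tilde y))\le\Lambda M^k(1+H).
\end{equation}

\textit{The discount.} Integrating \eqref{eq:H} with $F=\rho$ gives $|\partial^\alpha\tilde\Gamma|\le\Lambda M^k(1+\tilde\Gamma)$. Fa\`a di Bruno's formula then gives $|\partial^\alpha e^{-\tilde\Gamma}|\le\Lambda M^k(1+\tilde\Gamma)^ke^{-\tilde\Gamma}$. In particular, the order-$k$ derivatives of the terminal term of $\tilde Z$ are bounded by $\Lambda M^k$.

\textit{The integrand.} Let $H=r^2\kappa(\tilde y)$, so that $1+H=O(d^2)$. Leibniz's rule gives
\[
|\partial^\alpha(e^{-\tilde\Gamma}H)|\le\Lambda M^k(1+\tilde\Gamma)^ke^{-\tilde\Gamma}(1+H)\le\Lambda(M\log d)^k(1+e^{-\tilde\Gamma}H).
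\]
The second inequality is clear when $\tilde\Gamma\le4\log d$. Otherwise it follows from $(1+\tilde\Gamma)^ke^{-\tilde\Gamma}\le C_ke^{-\tilde\Gamma/2}\le C_kd^{-2}$. Integrating over $s$, we obtain
\[
|\partial^\alpha\tilde Z|\le\Lambda(M\log d)^k(1+\tilde Z).
\]
Finally $\tilde Z\ge0$, and all derivatives of $\phi$ vanish on $[1,\infty)$. Fa\`a di Bruno's formula therefore gives $|\partial^\alpha\phi(\tilde Z)|\le\Lambda(M\log d)^k$ on the whole box. \qed

\section{Displacement near a Transversal Boundary}
\label{app:boundary}

This appendix proves Lemma \ref{lem:boundary}. Trajectories stay in a bounded set on which $p$ is Lipschitz. It therefore suffices to bound the probability that $y$ moves a distance $s$ during $[\tau_\delta^-,\tau_\delta^+]$. It also suffices to treat $s\le s_0$ for a fixed $s_0>0$, since larger values only change the constant.

By A5 and compactness, we can choose $s_0\le1$ and $c_0>0$ so that, for each $j\in J$, $\norm{g^T\nabla h_j}_2^2\ge c_0$ within distance $s_0$ of $X\cap\{h_j\le s_0\}$. On $\{\tau_\delta^-\le T\}$, the point $x=y(\tau_\delta^-)$ lies in $X$ by A3, and $0\le h_j(x)\le\delta$ for some $j\in J$. By the strong Markov property we may start the process at $x$.

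Let $\beta\in(0,1]$ be a constant to be chosen. We may assume $2\delta<\beta s$, because otherwise the bound $4\delta/(\beta s)$ proven below exceeds one. With $\bar h=h_j+\delta$, define
\[
\mathcal D=\{y\mid\norm{y-x}_2<s,\ 0<\bar h(y)<\beta s\},\qquad
\Psi(y)=\frac{\norm{y-x}_2^2}{s^2}+\frac{2\bar h(y)}{\beta s}-\frac{\bar h(y)^2}{(\beta s)^2}.
\]
Then $x\in\mathcal D$. Since $\A(\bar h^2)=2\bar h\A\bar h+\norm{g^T\nabla h_j}_2^2$, on $\mathcal D$ we have
\[
\A\Psi\le s^{-2}\big(C+C\beta^{-1}-c_0\beta^{-2}\big),
\]
where $C$ does not depend on $x,s,\delta,\beta$. Fix $\beta$ so small that the bracket is at most $-1$.

By Dynkin's formula, the exit time from $\mathcal D$ is finite almost surely, and the mean of $\Psi$ at the exit point is at most $\Psi(x)\le4\delta/(\beta s)$. On the closure of $\mathcal D$ we have $\Psi\ge0$, and $\Psi\ge1$ where $\norm{y-x}_2=s$ or $\bar h=\beta s$. Except with probability at most $4\delta/(\beta s)$, the path therefore reaches $\{h_j=-\delta\}$ before it has moved a distance $s$. The time $\tau_\delta^+$ occurs no later than this. \qed

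\end{document}
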